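# Graph matching with heterogeneous junk: the worst-case core error and an $n^{3/4}$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two networks share only a core of $n_c$ vertices, the remaining $n_j=n-n_c$ junk vertices can draw the optimal graph matching away from the true alignment. We determine the worst-case size of this effect for identically distributed, edge-independent graphs. Let the core be an Erdős-Rényi$(1/2)$ pair with fixed correlation in $(0,1)$, and let all other edge probabilities be arbitrary. We prove that the worst-case number of core vertices mismatched by the Frobenius-optimal permutation has order
$$\min\{n_c,\ n_j\sqrt{n\log n}/n_c\},$$
provided this quantity is at least a fixed positive power of $n$. Consequently, the core size needed to guarantee almost exact matching has order $n^{3/4}(\log n)^{1/4}$. The exponent $3/4$ was suggested by Lyzinski and Sussman from a heuristic for homogeneous graphs. Our lower bound shows that it cannot be improved in their heterogeneous model. At this core size, any prescribed fraction of the core less than one can be mismatched while every edge probability lies within $n^{-1/8+o(1)}$ of $1/2$. The construction uses two types of junk vertices that match better with each other than with their own type, although the opposite is true in expectation.

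## 1 Introduction and Background

Given adjacency matrices $A$ and $B$ on $n$ vertices, graph matching minimizes $\|A-PBP^T\|_F$ over permutation matrices $P$. For correlated random graphs, the basic question is whether the minimizers recover the latent alignment. For dense homogeneous graphs in which every vertex has a partner, sharp thresholds are known [Wu et al., 2022].

Lyzinski and Sussman [2017] posed this question when only the core vertices have partners. They considered identically distributed graphs with heterogeneous edge probabilities. For a dense core with constant correlation, their Theorem 5 gives exact core recovery with nearly linear junk, provided the junk is white noise. For arbitrary junk, their Remark 7 requires $n_j^2\log n_j$ to be at most a small multiple of $n_c$. In their Section 6, they compare the core signal with the gain from optimizing over homogeneous noise, and suggest a threshold near $n_c=n^{3/4}$. They give no converse for this model. Indeed, their Lemma 6 shows that the true alignment is always best in expectation, so a counterexample must come from the noise.

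Other work changes the model or the estimator. The revised version of their paper [Lyzinski and Sussman, 2019] gives unmatchable pairs whose means differ. It also shows that nearly linear junk of arbitrary structure is tolerated after centering by the true means. Huang et al. [2024] find the information-theoretic rates in the homogeneous model, using an estimator that searches over partial matchings of the known core size. Ameen and Hajek [2023] study corrupted vertices, including those rewired by an adversary who has seen the graphs. Du et al. [2023] compute the optimal overlap of independent Erdős-Rényi graphs with $\sqrt{\log n/n}\ll p\ll1$. We know of no earlier lower bound on the core error that attains the rate studied here.

We show that the condition in Remark 7 and the exponent $3/4$ are, up to logarithms, the two ends of a single worst-case error rate (Section 2). The upper bound is a short extension of the argument of Lyzinski and Sussman. The main contribution is the matching lower bound, whose construction is given in Section 3. Proofs are in Appendix A.

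**Notation:** Logarithms are natural, and $\sigma=\sqrt{n\log n}$. An event holds a.a.s. if its probability tends to one. We write $e$ for an unordered pair of distinct vertices and $\pi e$ for its image under a permutation $\pi$. For a joint distribution $\gamma$, $I(\gamma)$ is the mutual information of its coordinates.

### 1.1 The core-junk model

**Definition 1.** We write $(A,B)\sim\mathrm{CorrER}(\Lambda,R)$ if the pairs $(A_e,B_e)$ are independent over $e$, both coordinates are Bernoulli$(\Lambda_e)$, and their correlation is $R_e\ge0$. The *core* is $[n_c]$, and $R_e=0$ unless $e$ lies inside the core. This is a *$\varrho$-core model* if $\Lambda_e=1/2$ and $R_e=\varrho$ for every $e$ inside the core. The other entries of $\Lambda$ are unrestricted.

A permutation is *optimal* if it minimizes $\sum_e(A_e-B_{\pi e})^2$. We let $\mathrm{err}(\pi)$ be the number of core vertices that $\pi$ moves.

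### 1.2 The objective and its mean

Put $X_e=2A_e-1$, $Y_e=2B_e-1$ and $M_e=2\Lambda_e-1$. The optimal permutations are the maximizers of
$$S(\pi)=\sum_e X_e(Y_{\pi e}-Y_e).$$
Note that $S(\mathrm{id})=0$. A direct computation gives $\mathbb ES(\pi)=-D(\pi)-K(\pi)$, where
$$D(\pi)=\frac12\sum_e(M_e-M_{\pi e})^2,\qquad K(\pi)=\sum_{e:\,\pi e\ne e}4R_e\Lambda_e(1-\Lambda_e).$$
Both terms are nonnegative. In a $\varrho$-core model, each moved core pair adds $\varrho$ to $K$.

## 2 Worst-case core matchability

Our main theorem identifies the order of the largest error that junk can cause.

**Theorem 2.** Fix $\varrho\in(0,1)$ and $\kappa>0$, and let
$$m_*=\min\{n_c,\ n_j\sqrt{n\log n}/n_c\}.$$
There are constants $c,C>0$ such that the following hold.

i. In every $\varrho$-core model, a.a.s. every optimal $\pi$ has $\mathrm{err}(\pi)\le Cm_*$.

ii. If $m_*\ge n^\kappa$, there is a $\varrho$-core model in which a.a.s. every optimal $\pi$ has $\mathrm{err}(\pi)\ge cm_*$.

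The rate $m_*$ is of constant order when $n_j^2\log n\asymp n_c$, which is the boundary in Remark 7 of Lyzinski and Sussman. It has order $\sqrt{n\log n}$ when core and junk have comparable sizes. It reaches $n_c$ at the scale
$$n_*=n^{3/4}(\log n)^{1/4}.$$
At that scale the failure can be nearly total, even when the two cores are identical.

**Theorem 3.** Fix $\varrho\in(0,1]$ and $\kappa\in(0,1/2)$.

i. If $n_c=\omega(n_*)$, then in every $\varrho$-core model, a.a.s. every optimal $\pi$ has $\mathrm{err}(\pi)=o(n_c)$.

ii. There is $c>0$ such that, if $n^\kappa\le n_c\le cn_*$, there is a $\varrho$-core model in which a.a.s. every optimal $\pi$ has $\mathrm{err}(\pi)\ge(1-\kappa)n_c$. If also $n_c=\Omega(n_*)$, this model can be chosen with
$$\max_e|\Lambda_e-1/2|=O\big((\log n/n)^{1/8}\big).$$

The upper bounds follow from the next proposition, which also allows a heterogeneous core.

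**Proposition 4.** Let $(A,B)\sim\mathrm{CorrER}(\Lambda,R)$, and let $\epsilon$ be the minimum of $2R_e\Lambda_e(1-\Lambda_e)$ over core pairs. If $\epsilon(n_c-2)\ge12\sigma$, then with probability $1-O(n^{-2})$ every optimal $\pi$ satisfies
$$\mathrm{err}(\pi)\le\frac{12\,n_j\sigma}{\epsilon(n_c-2)}.$$

Both lower bounds come from one construction. It has two parameters: the number $m$ of core vertices to be displaced, and the reward $t$ for displacing each one.

**Proposition 5.** Fix $\varrho\in(0,1]$ and $\kappa\in(0,1/2)$. There is $c_0\in(0,1]$ with the following property. Suppose that an integer $m$ and a real $t>0$ satisfy
$$n^\kappa\le m\le n_c,\qquad t\le(1-\kappa)n,\qquad mt\le c_0n_j\sigma,\qquad mt^2=\omega(n^2\log n).\tag{1}$$
Then, for large $n$, there is a $\varrho$-core model with $\max_e|\Lambda_e-1/2|\le\sqrt{t/n}$ in which a.a.s. every optimal $\pi$ satisfies
$$\mathrm{err}(\pi)\ge\Big(1-\kappa-\frac{\varrho n_c}{t}\Big)m.$$

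Proposition 4 is proved in Appendix A.1 and Proposition 5 in Appendix A.3. The theorems are deduced in Appendix A.4.

## 3 Junk that prefers to be mismatched

### 3.1 Two types that attract each other

Give each junk vertex a word of length $\ell=\Theta(\log n)$ whose letters are angles, and encode the word in its edge probabilities. Matching two vertices whose words have joint empirical distribution $\gamma$ then has an expected cost proportional to $\mathbb E_\gamma[1-\cos(x-y)]$. Among $e^{b\ell}$ vertices, about $e^{\ell(b-I(\gamma))}$ are partners of this kind. The best of them provides a noise gain proportional to $\sqrt{b-I(\gamma)}$. This leads to the functional
$$\phi(\gamma)=\sqrt{b-I(\gamma)}-\theta\,\mathbb E_\gamma[1-\cos(x-y)].$$

The key lemma gives two letter distributions for which matching across types is strictly better, on average, than matching within types.

**Lemma 6.** There are probability measures $\mu_0,\mu_1$ on a finite set $\Omega$ of angles, and constants $\theta>0$ and $b>\log|\Omega|$, with the following property. If $\Phi_{aa'}$ is the maximum of $\phi$ over couplings of $\mu_a$ and $\mu_{a'}$, then
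$$g:=\Phi_{01}-\tfrac12(\Phi_{00}+\Phi_{11})>0.$$

This lemma is proved in Appendix A.2.

**Remark 7.** The square root is essential. If it is replaced by a decreasing affine function of $I(\gamma)$, the maximization becomes entropic optimal transport [Cuturi, 2013]. Then $-g$ is a Sinkhorn divergence, which is nonnegative by Theorem 1 of Feydy et al. [2019]. We choose measures for which this divergence is far smaller than the gain from the curvature of the square root. The selection of a structured state by fluctuations resembles "order by disorder" in statistical physics [Villain et al., 1980].

### 3.2 The construction

We arrange junk vertices in a line of layers of size $m$, alternating between the two types. By Lemma 6, they gain by moving to an adjacent layer. Edges between layers force them to move in a common direction, so $m$ vertices must return from the end of the line to its start. A return through junk costs nearly $2t$ per vertex. A return through a core vertex costs about $t+\varrho n_c$. When the latter is cheaper, optimal permutations move core vertices.

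We now give the details. Let $q$ be a multiple of $8$ with $4/q\le\kappa/2$. Let $\eta>0$ be a small constant, chosen last. In this section and in Appendix A.3, implied constants may depend on $\varrho$, $\kappa$, $q$ and the objects in Lemma 6, but not on $\eta$. Limits are taken with $\eta$ fixed.

**Parameters.** Set $c_1=\kappa/(2\sqrt b)$ and $c_0=\min\{1,\eta gc_1/10\}$. Let $L$ be the least multiple of $q$ with $L\ge5t/(gc_1\sigma)$, and put
$$N=mL,\qquad r=\lfloor(1-\kappa/2)n/L\rfloor,\qquad \lambda^2=\frac{t}{rL},\qquad \ell=\lfloor b^{-1}\log m\rfloor .$$
By (1), $t=\omega(\sigma)$. Hence $L\to\infty$, $\lambda<1$ and $\lambda^2=\Theta(t/n)$. Moreover,
$$N\le\eta n_j,\quad N\sigma=\Theta(mt),\quad m=O(\eta r),\quad \lambda^2N=O(\eta t),\quad \lambda^2N=\omega(\sigma).\tag{2}$$

**Vertices.** Choose disjoint *layers* $W_1,\dots,W_L$ of $m$ junk vertices each, and let $W$ be their union. For $w\in W_i$, write $a(w)=i\bmod2$. Choose a set $Q$ of $m$ core vertices. The *frame* is $F=[n]\setminus(W\cup Q)$, so $|F|\ge(1-2\eta)n$.

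Inside $F$, choose disjoint sets $F_0,F_1,\dots,F_{L-1}$. The set $F_0$ consists of $2\ell$ groups of size $r_0=\lfloor\kappa n/(8\ell)\rfloor$, and each other $F_k$ has size $r$. This is possible if $\eta\le\kappa/8$. Define
$$V=|F|-r(L-1)\big(1-(1-\lambda^2)^2\big),\qquad \tau=\sqrt{2V\ell},\qquad\lambda_0^2=\frac{\theta\tau}{r_0\ell}.$$
Then $\kappa n/4\le V\le n$ and $c_1\sigma\le\tau=O(\sigma)$. In particular,
$$g\tau N\ge5mt,\qquad \lambda_0^2=O(\sigma/n)=o(\lambda^2).\tag{3}$$

**Words.** Choose distributions $\gamma_\ell$ on $\Omega^2$, with masses divisible by $1/\ell$, that converge to a coupling attaining $\Phi_{01}$. Let $\mathcal T_0$ and $\mathcal T_1$ be the sets of words in $\Omega^\ell$ whose empirical distributions are the two marginals of $\gamma_\ell$. Give each $w\in W$ a word $x(w)\in\mathcal T_{a(w)}$, using the words as evenly as possible within each layer. Since $b>\log|\Omega|$, we have $|\mathcal T_a|=o(m)$.

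**Edge probabilities.** Define $M=2\Lambda-1$ as follows.

1. If $e\subset F$ has a junk endpoint, then $M_e=\pm\lambda$, with signs chosen in Lemma 9.
2. If $w\in W_i$ and $f\in F_k$ with $k\ge1$, then $M_{wf}=\lambda$ for $i>k$ and $M_{wf}=-\lambda$ for $i\le k$.
3. If $w\in W$ and $1\le s\le\ell$, then $M_{wf}=\lambda_0\cos x_s(w)$ on group $2s-1$ of $F_0$, and $M_{wf}=\lambda_0\sin x_s(w)$ on group $2s$.
4. If $w\in W_i$ and $u\in W_{i'}$ with $i-i'\equiv\pm1\pmod q$, then $M_{wu}=\lambda$.

All other entries are zero. This defines a $\varrho$-core model with $|\Lambda_e-1/2|\le\lambda/2\le\sqrt{t/n}$.

## 4 Discussion

Theorems 2 and 3 show how far guarantees for Frobenius matching can be improved over the class of identically distributed heterogeneous graphs. Neither equality of the two marginal laws nor uniform convergence of all edge probabilities to $1/2$ lowers the threshold $n^{3/4}(\log n)^{1/4}$. Within this class, the size $n_c\approx n^{3/4}$ is the threshold for almost exact recovery. Exact recovery can fail at much larger core sizes.

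These are worst-case statements about one objective. They give no lower bound for exactly homogeneous junk, where the $3/4$ heuristic was formulated, or for blockmodels with boundedly many blocks. They also do not rule out other estimators, such as matching after centering. Our constants are very small, so we do not expect this example to be visible in simulations of moderate size. We have not determined the best constants, or the order of the error when $m_*=n^{o(1)}$.

## A Proofs

We use McDiarmid's inequality [McDiarmid, 1989] in the following form. If changing the $i$th of a family of independent variables changes $Z$ by at most $c_i$, then
$$\mathbb P(|Z-\mathbb EZ|\ge x)\le2\exp\Big(-2x^2\Big/\sum_ic_i^2\Big).$$

### A.1 Proof of Proposition 4

**Lemma 8.** With probability $1-O(n^{-2})$, every optimal $\pi$ satisfies $D(\pi)+K(\pi)\le6s\sigma$, where $s$ is the number of vertices moved by $\pi$.

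*Proof.* For a fixed $\pi$ moving $s\ge2$ vertices, $S(\pi)$ depends on at most $sn$ of the independent pairs $(A_e,B_e)$. Changing one of them changes $S(\pi)$ by at most $6$. Hence
$$\mathbb P\big(|S(\pi)-\mathbb ES(\pi)|\ge6s\sigma\big)\le2n^{-2s}.$$
At most $n^s$ permutations move exactly $s$ vertices. Take a union bound, and use that $S(\pi)\ge0$ for optimal $\pi$. ∎

*Proof of Proposition 4.* Let $d=\mathrm{err}(\pi)$. A moved core vertex lies in at least $n_c-2$ moved core pairs. Thus at least $d(n_c-2)/2$ core pairs are moved, and $K(\pi)\ge\epsilon d(n_c-2)$. Lemma 8 gives
$$\epsilon d(n_c-2)\le6(d+n_j)\sigma\le\tfrac12\epsilon d(n_c-2)+6n_j\sigma,$$
which is the claim. ∎

### A.2 Proof of Lemma 6

We use two interlaced regular $k$-gons. In this proof, asymptotic notation refers to $k\to\infty$.

**The measures.** Let $\nu(x)=c(1-\cos x)$ and
$$u(x)=\frac1{2\pi}\int_0^{2\pi}e^{\cos(x-y)}\nu(y)\,dy,$$
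with $c>0$ chosen so that $u\nu$ has average one. Then $u(x)=c(J_0-J_1\cos x)$, where $J_0>J_1>0$ are the averages of $e^{\cos y}$ and $e^{\cos y}\cos y$. We can therefore write
$$u(x)=c'(1-2\beta\cos x+\beta^2),\qquad c'>0,\quad 0<\beta<1.$$

For $a\in\{0,1\}$, let $\Omega_a=\{(2i+a)\pi/k:0\le i<k\}\setminus\{0\}$, and let $\Omega=\Omega_0\cup\Omega_1$. The omitted point is the zero of $\nu$. Let $\gamma^{aa'}$ be the probability measure on $\Omega_a\times\Omega_{a'}$ proportional to $e^{\cos(x-y)}\nu(x)\nu(y)$. Let $\mu_0,\mu_1$ be the marginals of $\gamma^{01}$. Write $\chi(\gamma)=\mathbb E_\gamma\cos(x-y)$.

Averaging over a regular $k$-gon integrates every trigonometric polynomial of degree less than $k$ exactly. Replacing the exponential by its Taylor polynomial of degree $k-3$ causes an error $O(\alpha)$, where $\alpha=1/(k-2)!$. It follows that
$$\gamma^{aa'}(x,y)=\frac{1+O(\alpha)}{k^2}\,e^{\cos(x-y)}\nu(x)\nu(y),\qquad \mu_a(x)=\frac{1+O(\alpha)}{k}\,u(x)\nu(x).$$
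It also follows that $\chi(\gamma^{aa'})=\chi_*+O(\alpha)$, where $\chi_*$ does not depend on $a$, $a'$ or $k$.

Put $f=\nu u\log u$ and $h_a=k^{-1}\sum_{x\in\Omega_a}f(x)$. For every coupling $\gamma$ of $\mu_a$ and $\mu_{a'}$, the preceding formulas give
$$\mathrm{KL}(\gamma\,\|\,\gamma^{aa'})=I(\gamma)-\chi(\gamma)+h_a+h_{a'}+O(\alpha).\tag{4}$$

**The difference $\delta=h_0-h_1$.** Since $f$ is even and analytic,
$$\delta=4\sum_{l\ge1,\ l\text{ odd}}\widehat f(lk).$$
For $l\neq0$, the $l$th Fourier coefficient of $\log u$ is $-\beta^{|l|}/|l|$. Also $u(x)\nu(x)=p(e^{ix})$, where
$$p(z)=\sum_{s=-2}^2p_sz^s=cc'\Big(1-\frac{z+z^{-1}}2\Big)(1-\beta z)(1-\beta/z).$$
As $p(z)=p(1/z)$, for $l\ge3$ we have
$$\widehat f(l)=-\sum_{s=-2}^2p_s\frac{\beta^{l-s}}{l-s}=-\int_0^\beta z^{l-1}p(z)\,dz .$$
The function $p$ is positive on $(0,\beta)$. These coefficients therefore have the same sign, and $|\delta|=\Omega((\beta/2)^k)$. Thus $\delta\to0$ and
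$$\alpha=o(\delta^2/k).\tag{5}$$

**Comparison of the maxima.** Set
$$\bar I=\chi_*-h_0-h_1,\qquad b=k+\bar I,\qquad\theta=\frac1{2\sqrt k}.$$
Since $\bar I=O(1)$, we have $b>\log|\Omega|$ for large $k$. For a coupling $\gamma$, write $y=\chi(\gamma)-\chi_*$ and $z=I(\gamma)-\bar I$, so $|z|\le k$. Define
$$\Psi(\gamma)=2\sqrt k\,\phi(\gamma)-(2k+\chi_*-1)=y+2\sqrt{k(k-z)}-2k.$$
The inequality $\sqrt{1-x}\le1-x/2-x^2/16$, valid for $|x|\le1$, gives
$$\Psi(\gamma)\le y-z-\frac{z^2}{8k}.\tag{6}$$

For $\gamma=\gamma^{01}$, equation (4) shows that $y$ and $z$ are $O(\alpha)$. Hence $\Psi(\gamma^{01})=O(\alpha)$.

Now let $\gamma$ couple $\mu_0$ with itself, and put $\mathcal K=\mathrm{KL}(\gamma\|\gamma^{00})\ge0$. By (4),
$$\delta=y-z+\mathcal K+O(\alpha).$$
Together with (6), this gives
$$\Psi(\gamma)\le\delta-\mathcal K-\frac{z^2}{8k}+O(\alpha).$$
At least one of $|y|$, $|z|$ and $\mathcal K$ is at least $|\delta|/4$. Pinsker's inequality gives $\mathcal K\ge y^2/2-O(\alpha)$. In each of the three cases, (5) therefore implies
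$$\Psi(\gamma)\le\delta-\Omega(\delta^2/k).$$
The same argument gives $\Psi(\gamma)\le-\delta-\Omega(\delta^2/k)$ for couplings of $\mu_1$ with itself. Averaging the two bounds,
$$2\sqrt k\,g\ge\Omega(\delta^2/k)-O(\alpha)>0$$
for large $k$. Fix one such $k$. ∎

### A.3 Proof of Proposition 5

We use the model of Section 3.2. We may assume $\varrho n_c\le t$, since otherwise the claim is trivial. Three lemmas reduce the problem to a deterministic comparison. The first keeps the frame nearly fixed.

**Lemma 9.** The signs inside $F$ can be chosen so that every permutation moving $d$ frame vertices satisfies $D(\pi)+K(\pi)=\Omega(td)$.

*Proof.* Choose the signs independently and uniformly. A permutation moving $d\ge1$ frame vertices moves at least $d(|F|-2)/2\ge dn/4$ pairs inside $F$. If at least $dn/8$ of these are core pairs, then $K(\pi)\ge\varrho dn/8$.

Otherwise, the set $E$ of moved pairs carrying a random sign has size at least $dn/8$. Delete one pair from each cycle of $\pi$, acting on pairs, that lies wholly in $E$. These cycles have length at least two, so the remaining set $E'$ has size at least $dn/16$.

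Condition on the signs outside $E'$. Reveal those in $E'$ in an order in which $\pi e$ precedes $e$ whenever both belong to $E'$. At each step, with conditional probability at least $1/2$, we have $M_eM_{\pi e}\le0$ and hence $(M_e-M_{\pi e})^2\ge\lambda^2$. By Hoeffding's inequality, this happens at least $|E'|/4$ times, except with probability $e^{-dn/128}$. In that case $D(\pi)\ge\lambda^2dn/128$.

These events depend on $\pi$ only through its restriction to $F$, for which there are at most $n^{2d}$ choices. A union bound shows that suitable signs exist. ∎

Fix such signs. Let $\xi=X-M$ and $\zeta=Y-M$. For $w,u\in W$, define
$$G_{wu}=\sum_{f\in F}\xi_{wf}\zeta_{uf},\qquad H_{wu}=G_{wu}-\frac12\sum_{f\in F_0}(M_{wf}-M_{uf})^2 .$$
If the words $x(w),x(u)$ have joint empirical distribution $\gamma$, then
$$H_{wu}=G_{wu}-\tau\theta\,\mathbb E_\gamma[1-\cos(x-y)].\tag{7}$$
The second lemma shows that these scores behave as $\phi$ predicts.

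**Lemma 10.** A.a.s., the following hold.

i. $\max_{w,u}|H_{wu}|=O(\sigma)$ and $\sum_{w\in W}G_{ww}=o(N\sigma)$.

ii. For all but $o(N)$ vertices $w\in W$, every $u$ within $\log n$ layers of $w$ satisfies
$$H_{wu}\le\tau(\Phi_{a(w)a(u)}+2\eta).$$

iii. For each $i<L$, there is a bijection $W_i\to W_{i+1}$ all but $o(m)$ of whose pairs satisfy $H_{wu}\ge\tau(\Phi_{01}-2\eta)$.

*Proof.* All pairs involved have a junk endpoint. Thus $G_{wu}$ is a sum of independent, centered terms bounded by $4$. Part i follows from Hoeffding's inequality. By (3),
$$\mathrm{Var}\,G_{wu}=\sum_{f\in F}(1-M_{wf}^2)(1-M_{uf}^2)=V+O(\sigma).$$

Fix $w$, a layer of parity $a'$, and a joint empirical distribution $\gamma$ with the appropriate marginals. Let $\mathcal T_\gamma$ be the set of pairs of words with this joint distribution. The number of $u$ in the layer for which $(x(w),x(u))\in\mathcal T_\gamma$ is
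$$(1+o(1))\,\frac{m\,|\mathcal T_\gamma|}{|\mathcal T_{a(w)}|\,|\mathcal T_{a'}|}=\exp\{\ell(b-I(\gamma))+o(\ell)\},\tag{8}$$
uniformly in $\gamma$. This is the standard multinomial estimate [Csiszár and Körner, 2011, Chapter 2].

For part ii, Bernstein's inequality gives
$$\mathbb P\Big(G_{wu}\ge\tau\big(\sqrt{b-I(\gamma)}+\eta\big)\Big)\le\exp\Big\{-\ell\big(\sqrt{b-I(\gamma)}+\eta\big)^2+o(\ell)\Big\}.$$
There are $e^{o(\ell)}$ choices of $\gamma$ and of a layer within distance $\log n$. By (8), the probability that some such $u$ exceeds this threshold is at most $e^{-\eta^2\ell+o(\ell)}$. Markov's inequality shows that a.a.s. only $o(N)$ vertices $w$ have such a $u$. The marginals of $\gamma$ converge to $\mu_{a(w)}$ and $\mu_{a(u)}$. Continuity and compactness therefore give $\phi(\gamma)\le\Phi_{a(w)a(u)}+o(1)$ uniformly. Now apply (7).

For part iii, put $z=\sqrt{2\ell}\,\big(\sqrt{b-I(\gamma_\ell)}-\eta\big)$. Call a pair in $W_i\times W_{i+1}$ *good* if its words, ordered by parity, have joint distribution $\gamma_\ell$, and if $G_{wu}\ge z\sqrt V$. By (7), good pairs satisfy the required bound for large $n$.

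We use Cramér's moderate deviation theorem for non-identical summands [Feller, 1943]. If independent, centered, uniformly bounded variables have total variance $s^2=\Theta(n)$, then, uniformly for $1\le z=O(\sqrt{\log n})$, their sum is at least $zs$ with probability $(1+o(1))\,\mathbb P(\mathcal N(0,1)\ge z)$.

Condition on $A$. For fixed $w$, the variables $G_{wu}$ are then independent over $u$. By Hoeffding's inequality, a.a.s. all their conditional variances are $V+O(\sigma)$. Since $z^2\sigma/n\to0$, each is at least $z\sqrt V$ with conditional probability $(1+o(1))p_z$, where $p_z=\mathbb P(\mathcal N(0,1)\ge z)$.

Let $\Delta=m|\mathcal T_{\gamma_\ell}|/(|\mathcal T_0||\mathcal T_1|)$. For small $\eta$, (8) gives $\Delta p_z\ge e^{\eta^2\ell-o(\ell)}$, which is at least a fixed positive power of $n$. Chernoff's inequality shows that a.a.s., for all $i$, every $w\in W_i$ has $(1+o(1))\Delta p_z$ good partners in $W_{i+1}$. Conditioning on $B$ gives the same conclusion for every $u\in W_{i+1}$.

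By König's edge-coloring theorem, a bipartite graph has a matching of size at least its number of edges divided by its maximum degree. The good pairs thus contain a matching of size $(1-o(1))m$. Extend it to a bijection. ∎

For a permutation $\pi$, let $W_\pi=\{w\in W:\pi w\in W\}$ and
$$\mathcal H(\pi)=\sum_{w\in W_\pi}H_{w,\pi w}.$$
Let $D'(\pi)$ be the sum defining $D(\pi)$, with the pairs $\{w,f\}$ omitted for which $w\in W_\pi$, $f\in F_0$ and $\pi f=f$. The third lemma shows that $\mathcal H$ contains all the noise that matters.

**Lemma 11.** Fix a constant $C_1$ independent of $\eta$. A.a.s., every $\pi$ that moves at most $C_1m$ vertices outside $W$ and has $D(\pi)\le C_1mt$ satisfies
$$S(\pi)=\mathcal H(\pi)-D'(\pi)-K(\pi)+O(\sqrt\eta\,mt).$$

*Proof.* Fix such a $\pi$ and set
$$Z=S(\pi)-\sum_{w\in W_\pi}G_{w,\pi w}+\sum_{w\in W}G_{ww}.$$
Then $\mathbb EZ=-D(\pi)-K(\pi)$. Expand
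$$S(\pi)=-D(\pi)+\sum_e\xi_e(M_{\pi e}-M_e)+\sum_e\zeta_e(M_{\pi^{-1}e}-M_e)+\sum_e\xi_e(\zeta_{\pi e}-\zeta_e).$$
The squared coefficients of the two linear sums add up to $4D(\pi)$.

Let $U$ consist of $Q$, $W\setminus W_\pi$, and the moved frame vertices. Then $|U|=O(m)$. In $Z$, the products containing $\xi_e$ cancel unless $e$ lies inside $W$ or meets $U$. Hence $O(N^2+mn)$ products remain, and each variable occurs in at most four of them. The sum of squared bounded differences of $Z$ is therefore
$$O(D(\pi)+N^2+mn)=O(\eta Nn),$$
by (2) and $L\to\infty$.

There are $n^{O(N)}$ permutations under consideration. McDiarmid's inequality and a union bound give, simultaneously for all of them,
$$|Z-\mathbb EZ|=O(\sqrt\eta\,N\sigma)=O(\sqrt\eta\,mt).$$
The sum $\sum_wG_{ww}$ is negligible by Lemma 10. Finally, $\sum_{w\in W_\pi}G_{w,\pi w}-D(\pi)$ differs from $\mathcal H(\pi)-D'(\pi)$ only through the $O(m)$ moved vertices of $F_0$. This difference is $O(Nm\lambda_0^2)=o(mt)$. ∎

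*Proof of Proposition 5.* Work on the events of Lemmas 8, 10 and 11, with $C_1$ large enough for the two applications below.

**Step 1: a permutation that uses the core.** Let $\pi^\circ$ fix $F$ and act as
$$W_1\to W_2\to\dots\to W_L\to Q\to W_1,$$
using the bijections of Lemma 10 between consecutive layers. Then $\mathcal H(\pi^\circ)\ge\tau N\Phi_{01}-O(\eta mt)$ and $K(\pi^\circ)\le\varrho mn_c$.

For $f\in F_k$ with $k\ge1$, the pairs containing $f$ contribute
$$\tfrac12m(4\lambda^2+\lambda^2+\lambda^2)=3m\lambda^2$$
to $D'$. The three terms come from $W_k$, $W_L$ and $Q$. These contributions total at most $3mt$. Pairs between $F_0$ and $W_L\cup Q$ contribute $O(m\sigma)=o(mt)$. Pairs inside $W\cup Q$ contribute only if they meet $W_L\cup Q$, for a total of $O(mN\lambda^2)=O(\eta mt)$. No other pairs contribute to $D'$.

Since also $D(\pi^\circ)-D'(\pi^\circ)=O(N\sigma)$, Lemma 11 applies and gives
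$$S(\pi^\circ)\ge\tau N\Phi_{01}-3mt-\varrho mn_c-O(\sqrt\eta\,mt).\tag{9}$$

**Step 2: an optimal permutation nearly fixes the frame.** Let $\pi$ be optimal, and let $d_F$ be the number of frame vertices it moves. By Lemmas 8 and 9,
$$\Omega(td_F)\le D(\pi)+K(\pi)\le6(N+m+d_F)\sigma.$$
Since $t=\omega(\sigma)$, we obtain $d_F=O(m)$ and $D(\pi)=O(N\sigma)=O(mt)$. Thus Lemma 11 applies to $\pi$, and $|W\setminus W_\pi|=O(m)=o(N)$. By (2), each $F_k$ with $k\ge1$ contains at least $r'=(1-O(\eta))r$ fixed vertices.

A vertex sent from $W_i$ to $W_{i'}$ contributes at least $2\lambda^2r'|i-i'|=\Omega(\sigma|i-i'|)$ to $D(\pi)$. All but $o(N)$ vertices of $W_\pi$ therefore move at most $\log n$ layers.

Let $N_=$ count the $w\in W_\pi$ with $a(\pi w)=a(w)$. We have
$$\Phi_{aa'}=\tfrac12(\Phi_{aa}+\Phi_{a'a'})+g\,\mathbf 1\{a\ne a'\},$$
and both $W_\pi$ and $\pi(W_\pi)$ have $N/2-o(N)$ vertices of each parity. Lemma 10 now gives
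$$\mathcal H(\pi)\le\tau N\Phi_{01}-g\tau N_=+O(\eta mt).\tag{10}$$

**Step 3: the layers move together.** Group the layers by their residues modulo $q$. Call a pair of residues $(i,i')$ *heavy* if $\pi$ sends at least $\eta N$ vertices from class $i$ to class $i'$. If $\eta<1/(2q^2)$, every residue occurs in each coordinate of some heavy pair.

For heavy pairs $(i,i')$ and $(j,j')$, we have
$$i-j\equiv\pm1\quad\Longleftrightarrow\quad i'-j'\equiv\pm1 .$$
Otherwise, rule 4 of the construction would give $D(\pi)\ge\lambda^2\eta^2N^2/2=\omega(N\sigma)$, contrary to Step 2.

If $(i,i')$ and $(i,i'')$ are both heavy, it follows that $i'$ and $i''$ have the same neighbors in the $q$-cycle. Since $q\ge8$, they are equal. The heavy pairs thus define an automorphism of the cycle, which has the form $i\mapsto h+i$ or $i\mapsto h-i$ with $0\le h<q$. All but $O(\eta N)$ vertices of $W$ follow this map.

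If $h$ were even, then $N_=\ge(1-O(\eta))N$. Lemma 11, (3) and (10) would give
$$S(\pi)\le\tau N\Phi_{01}-5mt+O(\sqrt\eta\,mt).$$
This contradicts (9) for small $\eta$, since $\varrho n_c\le t$. Hence $h$ is odd.

**Step 4: the total displacement is large.** Let $\Sigma_+$ and $\Sigma_-$ be the total upward and downward displacements, in layers, of the vertices of $W_\pi$. We claim that
$$\max(\Sigma_+,\Sigma_-)\ge(1-1/q-O(\eta))N.\tag{11}$$
A vertex following $i\mapsto h+i$ moves up at least $h$ layers or down at least $q-h$ layers. In this case
$$(1-O(\eta))N\le\frac{\Sigma_+}{h}+\frac{\Sigma_-}{q-h}\le\frac q{q-1}\max(\Sigma_+,\Sigma_-).$$
Under $i\mapsto h-i$, the displacement is congruent to $h-2i$, which takes every odd residue equally often. The mean distance of an odd residue from zero is $q/4\ge2$. In this case $\Sigma_++\Sigma_-\ge(2-O(\eta))N$. This proves (11).

**Step 5: only core vertices reduce the cost of returning.** Let $d=\mathrm{err}(\pi)$. Let $U_k^+$ and $U_k^-$ count the vertices of $W_\pi$ that cross the boundary between $W_k$ and $W_{k+1}$ upward and downward, respectively. Then $\sum_kU_k^\pm=\Sigma_\pm$.

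Take $f\in F_k$, $k\ge1$, with $\pi f=f$. For $v\ne f$, set
$$y_v=(M_{\pi v,f}-M_{vf})/\lambda\in\{0,\pm1,\pm2\}.$$
These numbers sum to zero, so $\sum_v|y_v|\ge4\max(U_k^+,U_k^-)$.

By construction, $M_{vf}=0$ only if $v$ is a core vertex. Hence $|y_v|=1$ only if $v$ or $\pi v$ is a moved core vertex, which holds for at most $2d$ vertices $v$. Consequently,
$$\frac12\sum_vy_v^2\ge\sum_v|y_v|-d\ge4\max(U_k^+,U_k^-)-d.$$
Sum over all such $f$. No pair with a nonzero contribution is counted twice, because its other endpoint is moved. Using (11) and $\lambda^2rL=t$, we get
$$D'(\pi)\ge\lambda^2\big(4r'\max(\Sigma_+,\Sigma_-)-rLd\big)\ge(4-4/q-O(\eta))mt-dt.$$
Lemma 11 and (10) now yield
$$S(\pi)\le\tau N\Phi_{01}-(4-4/q)mt+dt+O(\sqrt\eta\,mt).$$
Since $S(\pi)\ge S(\pi^\circ)$, comparison with (9) gives
$$d\ge\Big(1-\frac4q-\frac{\varrho n_c}{t}-O(\sqrt\eta)\Big)m.$$
Recall that $4/q\le\kappa/2$, and choose $\eta$ so that the last error term is at most $\kappa/2$. ∎

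### A.4 Proofs of Theorems 2 and 3

*Upper bounds.* In a $\varrho$-core model, $\epsilon=\varrho/2$. If $\epsilon(n_c-2)\ge12\sigma$, Proposition 4 and the bound $\mathrm{err}(\pi)\le n_c$ give $\mathrm{err}(\pi)=O(m_*)$. Otherwise $n_c=O(\sigma)$, so $m_*=n_c$ for large $n$ and the claim is trivial. This proves Theorem 2 i.

The argument also applies when $\varrho=1$. Since $n_*^2=n\sigma$, it gives $\mathrm{err}(\pi)/n_c=O(n_*^2/n_c^2)$, which proves Theorem 3 i.

*Proof of Theorem 2 ii.* Choose $0<\kappa'<\min(\kappa,1/2)$ so that $1-\kappa'-\varrho/(1-\kappa')>0$. Apply Proposition 5 with $\kappa'$ and
$$m=\lfloor c_0m_*\rfloor,\qquad t=(1-\kappa')\min\{n,\ n_j\sigma/m_*\}.$$
The first three conditions in (1) hold, and $t\ge(1-\kappa')n_c$.

If $n_c\ge n/2$ or $t=(1-\kappa')n$, then $t=\Theta(n)$, and the fourth condition follows from $m\ge n^{\kappa'}$. Otherwise $n_j\ge n/2$ and $mt^2=\Theta(n^3\log n/m_*)$. The fourth condition then follows from $m_*^2\le n\sigma=o(n^2)$. We conclude that a.a.s. every optimal $\pi$ has
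$$\mathrm{err}(\pi)\ge\Big(1-\kappa'-\frac{\varrho}{1-\kappa'}\Big)m=\Omega(m_*).\qquad∎$$

*Proof of Theorem 3 ii.* Apply Proposition 5 with $\kappa/2$ and
$$m=n_c,\qquad t=\min\{n/2,\ c_0n_j\sigma/n_c\}.$$
The conditions in (1) hold because $n^\kappa\le n_c=o(n)$. For large $n$,
$$\frac{\varrho n_c}{t}\le\max\Big\{\frac{2n_c}{n},\ \frac{2c^2}{c_0}\Big\}\le\frac\kappa2$$
if $c$ is small enough. Hence a.a.s. every optimal $\pi$ has $\mathrm{err}(\pi)\ge(1-\kappa)n_c$. If $n_c=\Omega(n_*)$, then $t/n=O(\sigma/n_*)=O((\log n/n)^{1/4})$, which gives the stated bound on $\Lambda$. ∎
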